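\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Locality Bounds for Neighbourhood Domination and Data Undersampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Locality Bounds for Undersampling}
\institute{}
\maketitle

\begin{abstract}
A $\theta$-neighbourhood dominating set contains at least a fraction $\theta$ of the neighbours of every vertex. Fix $0<\theta<1$. In a $\delta$-regular graph on $n$ vertices, a sampling argument of Ganesan gives such a set of size $(\theta+O(\sqrt{\log\delta/\delta}))n$, and discrepancy theory gives one without the logarithm. We show that the logarithm cannot be removed if each vertex decides its membership from random labels within a bounded distance $R$. For large $\delta$ and $1\le R\le\log\delta/(100\log\log\delta)$, we use alternating matrices over a finite field to construct regular graphs, of degree between $\delta$ and $2\delta$, on which every such rule must keep a fraction $\theta+\Omega(\sqrt{\log\delta/(R\delta)})$ of the vertices. For each fixed $R\ge2$ the order in $\delta$ is optimal. We also determine the optimal order for $\delta$-regular graphs of girth greater than $2R+3$, where $R\ge2$. There the logarithm is replaced by its $\lfloor R/2\rfloor$-fold iterate, as long as this iterate exceeds a constant depending on $\theta$.

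\vspace{0.1in}\noindent\textbf{Key words:} Neighbourhood Domination, Data Undersampling, Local Rules, Lower Bounds, Alternating Matrices.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 05C69, 68W15, 60C05.
\end{abstract}

\section{Introduction}
When a large data set is undersampled, one would like every point to retain a fair share of its neighbours. Ganesan~\cite{ganesan} modelled this requirement by \emph{$\theta$-neighbourhood dominating sets}, which contain at least $\theta d(v)$ neighbours of each vertex $v$ of degree $d(v)$. They are also known as $\alpha$-total dominating sets~\cite{henning}. In a regular graph on $n$ vertices, counting edges shows that such a set $S$ has at least $\theta n$ elements, and we call $\#S/n-\theta$ its \emph{excess}. For fixed $\theta$ and large degree $\delta$, Theorem~2(a) of~\cite{ganesan} uses independent sampling and the local lemma to obtain an excess of order $\sqrt{\log\delta/\delta}$.

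As an existence result this can be improved. For signed domination, which is essentially the case $\theta=\frac12$, F\"uredi and Mubayi~\cite{furedi} gave examples with excess of order $1/\sqrt\delta$ and Matou\v{s}ek~\cite{matousek} proved the matching upper bound. For regular graphs and any $\theta$, the bound $O(1/\sqrt\delta)$ follows from the recent proof of the Beck--Fiala conjecture by Guo, Fang and Lu~\cite{guo}, together with the rounding theorem of~\cite{lsv}. These arguments use the whole graph at once. We ask how much of the improvement is available when each point is kept or discarded after inspecting only the points within distance $R$ of it.

Lower bounds for local algorithms for covering problems were obtained by Kuhn, Moscibroda and Wattenhofer~\cite{kmw} and more recently in~\cite{fleming}. They concern approximation ratios bounded away from one, whereas here sampling already gives a ratio tending to one and the constant vector $\theta$ is an optimal fractional solution. Distributed vertex splitting~\cite{bamberger,halldorsson} is also related. There both a set and its complement must be represented in every neighbourhood, so rare failures cannot be repaired simply by adding vertices, as they can in our problem.

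Our main result is that the order $\sqrt{\log\delta/\delta}$ of~\cite{ganesan} is optimal for \emph{every} fixed radius $R\ge2$. For large $\delta$ and $R\le\log\delta/(100\log\log\delta)$, we construct regular graphs on which all rules of radius $R$ have excess $\Omega(\sqrt{\log\delta/(R\delta)})$. In particular, attaining the existence bound $O(1/\sqrt\delta)$ on all regular graphs requires radius $\Omega(\log\delta/\log\log\delta)$.

Our second result shows that for fixed $R\ge4$ such examples must contain short cycles. On regular graphs of girth greater than $2R+3$, every two further steps of radius replace the logarithm by its own logarithm, until a constant is reached, and we prove that no rule does better.

Section~\ref{sec_gen} contains the construction and its consequence for nearest neighbour undersampling. Section~\ref{sec_tree} gives the matching bounds for large girth, and Section~\ref{sec_conc} lists what remains open.

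\section{Local Undersampling in General Graphs}\label{sec_gen}
Throughout, $0<\theta<1$ is fixed, $\tau:=\theta(1-\theta)$, logarithms are natural and $\|\cdot\|$ is the Euclidean norm. For a graph $H$ on $n$ vertices, $u\sim v$ denotes adjacency and $\cN_j(v)$ is the set of vertices within distance $j$ of $v$. We put $\cN_j(v)=\emptyset$ for $j<0$.

\begin{definition}
Give the vertices of $H$ independent labels, uniform in $[0,1]$. A \emph{rule of radius $R$} is a measurable function that decides whether $v$ is selected from the isomorphism type of the labelled graph induced on $\cN_R(v)$, rooted at $v$. The random set $S$ of selected vertices is its \emph{output}. The rule is \emph{valid} on $H$ if $S$ is almost surely $\theta$-neighbourhood dominating.
\end{definition}
This is the usual notion of a randomized local algorithm, with the labels serving as both identifiers and random bits. There is no limit on computation, and the function may be chosen with full knowledge of $H$.

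\begin{theorem}\label{thm_gen}
$(a)$ For each $\delta\ge2$ there is a rule of radius $2$ that is valid on every graph of minimum degree at least $\delta$ and satisfies
\[\E\#S\le\Big(\theta+\sqrt{\frac{\log\delta}{\delta}}+\frac1\delta\Big)n.\]
$(b)$ There is $\delta_0=\delta_0(\theta)$ with the following property. Let $\delta\ge\delta_0$ and $R$ be integers with
\begin{equation}\label{eta_def}
1\le R\le\frac{\log\delta}{100\log\log\delta},\quad\text{and set}\quad\eta:=\frac1{16}\sqrt{\frac{\tau\log\delta}{R\delta}}.
\end{equation}
For every $\epsilon>0$ there are arbitrarily large regular bipartite graphs $H$, of degree between $\delta$ and $2\delta$, on which the output of every rule of radius $R$ satisfies
\[\PP\big(S\text{ is $\theta$-neighbourhood dominating and }\#S\le(\theta+\eta)n\big)\le\epsilon.\]
\end{theorem}
Thus a valid rule has expected excess at least $(1-\epsilon)\eta$ on these graphs, and the two parts have the same order for each fixed $R\ge2$. Part~$(a)$ is the standard alteration argument and is included for comparison.

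The construction for part~$(b)$ has two layers. The first is a system of blocks whose incidence matrix has very small rank, but is well conditioned on functions with local support. Consequently, under a local rule the block counts fluctuate almost as much as under independent sampling. In the second layer we take random unions of blocks as neighbourhoods. The small rank leaves few possible vectors of block counts, and a union bound turns their fluctuations into a neighbourhood with a large deficit.

We need three lemmas. The first collects the inequalities of Hoeffding~\cite{hoeffding} and Berry--Esseen (Section XVI.5 of~\cite{feller}).

\begin{lemma}\label{lem_std}
Let $W$ be a sum of $k$ independent random variables.\\
$(a)$ If each summand lies in an interval of length $1$, then for $\lambda>0$ we have $\PP(W\le\E W-\lambda)\le e^{-2\lambda^2/k}$. The same holds for a sum of $k$ martingale differences, each of which lies in an interval of length $1$ given the past.\\
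$(b)$ If each summand is within $h$ of its mean and $\Var W=\sigma^2>0$, then $|\PP(W<\E W+y\sigma)-\Phi(y)|\le6h/\sigma$ for all $y$, where $\Phi$ is the standard normal distribution function.
\end{lemma}

The second lemma passes from locally supported functions to local rules. Orthogonal decompositions of this kind are standard for factors of i.i.d.\ processes; see for example~\cite{backhausz}.

\begin{lemma}\label{lem_transfer}
Let $U$ be a set of vertices of $H$ and, for $u\in U$, let $x_u$ be a bounded function of the labels in $\cN_R(u)$. Let $A$ be a real matrix with columns indexed by $U$. If $\|Af\|^2\ge c\|f\|^2$ for every vertex $w$ and every $f$ supported on $U\cap\cN_R(w)$, then
\[\sum_i\Var\big((Ax)_i\big)\ge c\sum_{u\in U}\Var(x_u).\]
The same holds with both inequalities reversed.
\end{lemma}
\emph{Proof of Lemma~\ref{lem_transfer}}: Reveal the labels one at a time, and let $f_w$ be the change in the conditional expectation of the vector $x$ when the label of $w$ is revealed. Then $f_w$ is supported on $U\cap\cN_R(w)$. By orthogonality of martingale differences, the two sums of variances equal $\sum_w\E\|Af_w\|^2$ and $\sum_w\E\|f_w\|^2$.~$\qed$

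\medskip
We now define the blocks. Let $q$ be an odd prime, write $[j]:=(q^j-1)/(q-1)$ and set
\[D:=4R+2,\qquad h:=q^{D-1},\qquad K:=[D],\]
so that $h\le K\le2h$. Let $\cV$ be the space of alternating (that is, skew-symmetric) $D\times D$ matrices over $\mathbb{F}_q$. We call its elements \emph{points}, and $\col(u)$ denotes the column space of $u$. Every point has even rank. For each of the $K$ lines $\ell=\langle a\rangle$ through the origin of $\mathbb{F}_q^D$, let
\[U_\ell:=\{ab^T-ba^T:b\in\mathbb{F}_q^D\}.\]
A \emph{block} is a coset of some $U_\ell$. Each block has $h$ points and each point lies in $K$ blocks. The maps $u\mapsto gug^T+u_0$, with $g$ invertible and $u_0\in\cV$, act transitively on the points and on the blocks. Let $A$ be the real incidence matrix, with rows indexed by blocks and columns by points.

Part~$(a)$ of the next lemma is a routine character computation in the alternating forms scheme~\cite{delsarte}. Part~$(b)$ splits $A$ into raising and lowering parts, a device familiar from the theory of association schemes~\cite{terwilliger}.

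\begin{lemma}\label{lem_blocks}
$(a)$ The rank of $A$ is at most $2\#\cV/q$.\\
$(b)$ If $u_0\in\cV$ and $f$ is supported on $\{u:\rank(u-u_0)\le2R\}$, then
\[\|Af\|^2\ge\Big(1-\frac2q\Big)K\|f\|^2.\]
\end{lemma}
\emph{Proof of Lemma~\ref{lem_blocks}}: The characters of $\cV$ are $u\mapsto\exp(2\pi i\,\mathrm{tr}(\xi u)/q)$ with $\xi\in\cV$. Since $\mathrm{tr}(\xi(ab^T-ba^T))=2b^T\xi a$, such a character is trivial on $U_\ell$ exactly when $\ell\subseteq\ker\xi$. The matrix $A^TA$ is the sum over $\ell$ of convolution with the indicator of $U_\ell$, so its eigenvalues are $h\cdot[\dim\ker\xi]$. As $D$ is even, $\dim\ker\xi$ is even and every nonzero eigenvalue is at least $(q+1)h$. The trace is $K\#\cV\le2h\#\cV$, which proves~$(a)$.

For~$(b)$ we may translate so that $u_0=0$. Given $\ell$, let $\pi$ be a $(D-1)\times D$ matrix with kernel $\ell$. The map $u\mapsto\pi u\pi^T$ has kernel $U_\ell$ and so is constant on each block of direction $\ell$. Multiplying $u$ by $\pi$ lowers its rank by one if $\ell\subseteq\col(u)$ and preserves it otherwise. Multiplying by $\pi^T$ then lowers the rank by at most one, and the final rank is even. Hence
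\begin{equation}\label{rank_rel}
\rank(\pi u\pi^T)=\begin{cases}\rank u-2&\text{if }\ell\subseteq\col(u),\\ \rank u&\text{otherwise.}\end{cases}
\end{equation}
Call $u$ \emph{high} in the block $u+U_\ell$ in the first case and \emph{low} in the second. Two points of a block have the same status in it if and only if they have equal rank. Write $A=A_0+A_1$, where $A_0$ records the low incidences and $A_1$ the high ones, and put
\[G:=A_0^TA_0-qA_1^TA_1.\]

Fix $u$ of rank at most $2R$. It is high in $[\rank u]$ blocks, so
\[G(u,u)\ge K-(q+1)[2R].\]
For $u'\ne u$, the entry $G(u,u')$ vanishes unless $u$ and $u'$ have equal rank and share a block. In that case $P:=\col(u'-u)$ is a plane and, by~(\ref{rank_rel}) applied to $u'-u$, the common blocks correspond to the $q+1$ lines of $P$. If $P\cap\col(u)$ were trivial, then $u$ and $u'-u$ would have independent column spaces and independent row spaces, giving $\rank u'=\rank u+2$. So there are two possibilities:
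\begin{itemize}
\item $P\cap\col(u)$ is a line. The points are high in one common block and low in the other $q$, and $G(u,u')=0$.
\item $P\subseteq\col(u)$. The points are high in all $q+1$ common blocks, and $G(u,u')=-q(q+1)$.
\end{itemize}
Each plane is the column space of $q-1$ points, so the second case occurs for at most $(q^{2R}-1)(q^{2R-1}-1)/(q^2-1)$ choices of $u'$. Therefore
\begin{align*}
G(u,u)-\sum_{u'\ne u}|G(u,u')|&\ge K-(q+1)[2R]-(q^{2R}-q)[2R]\\
&=K-[4R]\ \ge\ (1-q^{-2})K.
\end{align*}
As $G$ is symmetric, diagonal dominance gives
\[\|A_0f\|^2-q\|A_1f\|^2=f^TGf\ge(1-q^{-2})K\|f\|^2.\]
For real $y,z$ we have $(y-z)^2-(1-\frac1q)(y^2-qz^2)=(y-qz)^2/q\ge0$. Taking $y=\|A_0f\|$ and $z=\|A_1f\|$ and using $\|Af\|\ge|y-z|$, we obtain~$(b)$.~$\qed$

\medskip
\emph{Proof of Theorem~\ref{thm_gen}$(a)$}: Let $x:=\theta+\sqrt{\log\delta/\delta}$. If $x\ge1$, select everything. Otherwise select each vertex independently with probability $x$, and then add all neighbours of each vertex $v$ that has fewer than $\theta d(v)$ selected neighbours. This is a valid rule of radius $2$. By Lemma~\ref{lem_std}$(a)$, a vertex of degree $d\ge\delta$ causes on average at most $d\,\delta^{-2d/\delta}\le1/\delta$ additions.~$\qed$

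\medskip
\emph{Proof of Theorem~\ref{thm_gen}$(b)$}: We construct a random graph, establish a global and a local property of it, and then analyse an arbitrary rule.

\emph{Step 1 (Construction).} By Bertrand's postulate, choose a prime $q$ between $\frac12\delta^{1/(2D+2)}$ and $\delta^{1/(2D+2)}$. Since $2D+2\le14R$, condition~(\ref{eta_def}) gives for large $\delta$ that
\begin{equation}\label{q_est}
\log q\ge\frac{\log\delta}{16R}\qquad\text{and}\qquad q\ge(\log\delta)^6.
\end{equation}
Put
\[s:=\Big\lceil\frac{\delta}{Kh}\Big\rceil,\qquad M:=Ks,\qquad T:=hs,\qquad\Delta:=Khs=Mh=KT.\]
As $Kh\le2q^{2D-2}\le2\delta/q^4$, we have $s\ge q^4/2$ and $\delta\le\Delta\le2\delta$.

Let $X$ be the disjoint union of $MJ$ copies of $\cV$, arranged in $M$ classes of $J$ copies each. In this proof $O(\cdot)$ and $o(\cdot)$ refer to $J\to\infty$ with all other parameters fixed. Let $\cB_i$ be the set of the $m:=JK\#\cV/h$ blocks in class $i$, and let $Y:=\{1,\ldots,T\}\times\{1,\ldots,m\}$. Choose independent uniformly random bijections
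\[\phi_{t,i}:\{1,\ldots,m\}\to\cB_i,\qquad1\le t\le T,\quad1\le i\le M,\]
and join $(t,j)\in Y$ to all points of the $M$ disjoint blocks $\phi_{t,i}(j)$. The result is a simple $\Delta$-regular bipartite graph $H$ with $\#X=\#Y=n/2$.

For a vertex set $S$, let $z_B:=\#(S\cap B)$ for each block $B$. Let $\mu_i$ and $\sigma_i^2$ be the mean and variance of $z_B$ for $B$ uniform in $\cB_i$, and set
\begin{equation}\label{mu_def}
\mu:=\sum_{i=1}^M\mu_i=\Delta\,\frac{\#(S\cap X)}{\#X},\qquad\sigma^2:=\sum_{i=1}^M\sigma_i^2.
\end{equation}

\emph{Step 2 (Fluctuations force an excess).} We claim that with probability $1-o(1)$, every $\theta$-neighbourhood dominating set of $H$ satisfies
\begin{equation}\label{global}
\sigma^2\ge\frac{\tau\Delta}2\quad\Longrightarrow\quad\mu>\theta\Delta+\sigma\sqrt{\log q}.
\end{equation}
The set of possible vectors $z=(z_B)$ does not depend on the bijections. On each copy, $z$ lies in the column space of $A$ and so is determined by a fixed set of $\rank A$ coordinates, each in $\{0,\ldots,h\}$. By Lemma~\ref{lem_blocks}$(a)$ and~(\ref{q_est}), the number of vectors is at most
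\begin{equation}\label{z_count}
(h+1)^{2\#X/q}\le\exp\Big(\frac{2\log\delta}{q}\#Y\Big)\le\exp\Big(\frac12q^{-2/3}\#Y\Big).
\end{equation}

Fix a vector $z$ that violates~(\ref{global}). Let $W_1,\ldots,W_M$ be independent, with $W_i$ distributed as $z_B$ for $B$ uniform in $\cB_i$. Since $\sigma^2\ge\tau Khs/2\ge\tau h^2q^4/4$, Lemma~\ref{lem_std}$(b)$ gives for large $\delta$ that
\begin{equation}\label{one_fail}
\PP\Big(\sum_iW_i<\theta\Delta\Big)\ge\Phi\big(-\sqrt{\log q}\big)-\frac{12}{q^2\sqrt\tau}\ge q^{-2/3}.
\end{equation}
The sequence $(z_{\phi_{t,i}(j)})_{j\le m}$ has the law of $m$ independent copies of $W_i$, conditioned on their empirical distribution being exactly the law of $W_i$. By the method of types (Theorem~11.1.4 of~\cite{cover}), this conditioning event has probability at least $(m+1)^{-(h+1)}$. Without the $MT$ conditionings, the sums belonging to the vertices of $Y$ are independent and each obeys~(\ref{one_fail}). Hence
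\[\PP\Big(\sum_iz_{\phi_{t,i}(j)}\ge\theta\Delta\text{ for all }(t,j)\in Y\Big)\le(m+1)^{(h+1)MT}\exp\big(-q^{-2/3}\#Y\big).\]
The first factor is polynomial in $J$, while $\#Y$ is linear in $J$. A union bound using~(\ref{z_count}) proves the claim.

\emph{Step 3 (Local structure).} Contract each copy of $\cV$ to a single node and merge parallel edges. This gives a bipartite graph $\Gamma$ whose degrees do not depend on $J$, and each edge of $\Gamma$ corresponds to one assignment $\phi_{t,i}(j)=B$. A cycle of length $2k$ can be specified in $O(J^{2k})$ ways, each of which occurs with probability $O(J^{-2k})$. Call a copy \emph{good} if the ball of radius $R$ around it in $\Gamma$ induces a tree. A copy that is not good is within distance $R$ of a cycle of length at most $2R$, so the expected number of such copies is $O(1)$. For all large $J$ we can therefore fix $H$ so that~(\ref{global}) holds and all but $\sqrt J$ copies are good. Good copies have two properties.

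$(i)$ \emph{Two points of a good copy at distance at most $2R$ in $H$ differ by a matrix of rank at most $2R$.} Indeed, a shortest path between them projects to a closed walk in the tree around the copy. It makes at most $R$ excursions from the copy, and each leaves and returns through the same vertex of $Y$. The two ends of an excursion thus lie in one block and differ by a matrix of rank at most $2$.

$(ii)$ \emph{The rooted graphs induced on $\cN_R(u)$ are isomorphic for all points $u$ of good copies.} Indeed, the part of $H$ lying over the tree is built outwards by a fixed recipe: each block is attached to $T$ vertices of $Y$, and each newly reached vertex of $Y$ is attached to one block in each of $M-1$ new copies. By transitivity on points and on blocks, neither the root nor the choice of these blocks affects the isomorphism type.

\emph{Step 4 (An arbitrary rule).} Let $S$ be the output of a rule of radius $R$ on $H$. All estimates below are uniform in the rule. By~$(ii)$, the points of good copies are selected with a common probability $p$. By~$(i)$, the intersection of any $\cN_R(w)$ with a good copy lies in a set to which Lemma~\ref{lem_blocks}$(b)$ applies. So Lemma~\ref{lem_transfer} shows that the $K\#\cV/h$ blocks of a good copy satisfy
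\[\sum_B\Var(z_B)\ge\Big(1-\frac2q\Big)K\#\cV\,p(1-p).\]
Also $\E z_B=ph$ for each of them. For every class $i$ it follows that
\[\E\mu_i=ph+o(1),\qquad\E\Big[\frac1m\sum_{B\in\cB_i}z_B^2\Big]\ge p^2h^2+\Big(1-\frac2q\Big)hp(1-p)-o(1).\]
Each $z_B$ is at most $h$ and is independent of all but $O(1)$ of the others, so both averages have variance $O(1/J)$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}\label{typical}
\mu=p\Delta+o(1)\qquad\text{and}\qquad\sigma^2\ge\Big(1-\frac2q\Big)\Delta p(1-p)-o(1).
\end{equation}

Suppose that~(\ref{typical}) holds and that $S$ is $\theta$-neighbourhood dominating with $\#S\le(\theta+\eta)n$. By counting edges, $S$ has at least $\theta n/2$ vertices on each side of $H$. Hence~(\ref{mu_def}) gives
\[\theta\Delta\le\mu\le(\theta+2\eta)\Delta.\]
For large $J$, (\ref{typical}) now yields $|p-\theta|\le3\eta$ and then, as $\delta\ge\delta_0$, also $\sigma^2\ge\tau\Delta/2$. From~(\ref{global}) we get $2\eta\Delta>\sqrt{\tau\Delta(\log q)/2}$. By~(\ref{q_est}) and $\Delta\le2\delta$, this implies
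\[\eta^2>\frac{\tau\log q}{8\Delta}\ge\frac{\tau\log\delta}{256R\delta}=\eta^2,\]
a contradiction. The event in the theorem can therefore occur only when~(\ref{typical}) fails, which has probability at most $\epsilon$ for all large $J$.~$\qed$

\subsection*{Nearest Neighbour Undersampling}
The application proposed in~\cite{ganesan} is to thin a majority class so that each point retains $\theta k$ of its $k$ nearest neighbours. Our examples occur in that setting. Let $k=\Delta$ and let $A_H$ be the adjacency matrix of the graph above. The matrix $I+A_H/(2k)$ is positive definite, so it is the Gram matrix of $n$ unit vectors in $\mathbb{R}^n$. The distances between distinct vectors take two values, the smaller one exactly on the edges of $H$. Thus $H$ is the $k$-nearest neighbour graph of these data, and the distances carry no further information.

Theorem~\ref{thm_gen}$(b)$ therefore applies to any procedure that follows $R$ nearest neighbour links from a point and decides from the labels and mutual distances of the points it finds. For fixed $R$ and large $k$, such a procedure needs $\Omega(n\sqrt{\log k/k})$ points beyond $\theta n$ on these data, although $O(n/\sqrt k)$ extra points would suffice.

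\section{Local Undersampling in Graphs of Large Girth}\label{sec_tree}
Define the iterated logarithms $L_0:=\delta$ and $L_{i+1}:=\log L_i$. In a $\delta$-regular graph of girth greater than $2R+3$, all balls of radius $R+1$ induce the same tree. A rule of radius $R$ therefore selects every vertex with the same probability.

\begin{theorem}\label{thm_tree}
There is $L_*=L_*(\theta)$ with the following property. Let $R\ge2$ and $r:=\lfloor R/2\rfloor$, suppose that $L_r\ge L_*$, and let $H$ be a $\delta$-regular graph of girth greater than $2R+3$.\\
$(a)$ Some rule of radius $R$ is valid on $H$ and satisfies
\[\E\#S\le\Big(\theta+10\sqrt{\frac{L_r}{\delta}}\Big)n.\]
$(b)$ Every rule of radius $R$ that is valid on $H$ satisfies
\[\E\#S\ge\Big(\theta+\frac1{50}\sqrt{\frac{\tau L_r}{\delta}}\Big)n.\]
\end{theorem}
The constants do not depend on $R$, which may grow with $\delta$. In the proofs, numerical inequalities hold once $L_*$ is large enough in terms of $\theta$.

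For part~$(a)$, successively smaller groups of vertices correct the deficits left by earlier groups. This idea comes from the work of Kim and Roche~\cite{kim} on the binary perceptron. For part~$(b)$ we remove two layers of the ball at a time, in the spirit of round elimination~\cite{linial,brandt}. We use Kolmogorov's converse exponential inequality (Lemma~8.1 of~\cite{ledoux}) in the following form.

\begin{lemma}\label{lem_kolm}
There is an absolute constant $K_0\ge1$ with the following property. If $W$ is a sum of independent $[0,1]$-valued random variables, $\Var W=Q>0$ and $K_0\sqrt Q\le\lambda\le Q/K_0$, then $\PP(W\le\E W-\lambda)\ge e^{-\lambda^2/Q}$.
\end{lemma}

\emph{Proof of Theorem~\ref{thm_tree}$(a)$}: By the girth assumption we may work on the infinite $\delta$-regular tree. Put $\Lambda_j:=L_{r-j}$, so that $\Lambda_{j+1}=e^{\Lambda_j}$ and $\Lambda_r=\delta$. Let $\gamma_j:=\Lambda_j^{-2}$ for $1\le j\le r-1$ and $\gamma_0:=1-\sum_{j\ge1}\gamma_j\ge\frac12$. For $0\le j\le r-1$ define
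\[\alpha_j:=8\sqrt{\gamma_j\Lambda_j\delta},\qquad a_j:=\alpha_0+\cdots+\alpha_j,\qquad\kappa_j:=\frac{8\Lambda_j^3}{\sqrt\delta},\]
and set $x:=\theta+a_{r-1}/\delta\le\theta+9\sqrt{L_r/\delta}$.

Each vertex uses its label to choose a \emph{stage}, equal to $j$ with probability $\gamma_j$, and an independent uniform \emph{coin} for its own decision. Until the last paragraph of the proof, all probabilities and expectations are conditional on the stages. Let $x_u$ be the indicator that $u$ is selected in its stage, and let
\[Y_j(v):=\sum_{u\sim v,\ \mathrm{stage}(u)\le j}(x_u-x),\qquad I_j(v):=\mathbf{1}\{Y_j(v)<-a_j\}.\]
A vertex of stage $0$ is selected with probability $x$. A vertex $u$ of stage $j\ge1$ is selected with probability
\begin{equation}\label{sel_prob}
\psi\Big(\beta_u+\kappa_j\sum_{w\sim u}\big(I_{j-1}(w)-\E I_{j-1}(w)\big)\Big),
\end{equation}
where $\psi(y):=\min(1,\max(0,y))$ and $\beta_u$ is the least number making $\E x_u=x$. It exists by continuity. Finally, we add all neighbours of each $v$ with $I_{r-1}(v)=1$. Every other vertex has at least $x\delta-a_{r-1}=\theta\delta$ selected neighbours, so the rule is valid. A decision in stage $j$ uses only the labels within distance $2j$, so the rule has radius $2r$.

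Let $C_j(v)$ be the component of $v$ after deleting all vertices that are at odd distance from $v$ and have stage greater than $j$. By induction, the decisions of the neighbours of $v$ of stage at most $j$ depend only on the coins in $C_j(v)$. Since we are on a tree, this has two consequences. First, the indicators in~(\ref{sel_prob}) are independent. Second, given the coins in $C_{j-1}(v)$, the stage $j$ neighbours of $v$ decide independently, with probabilities that depend on those coins only through $I_{j-1}(v)$.

Call a vertex \emph{balanced} if it has between $\gamma_j\delta/2$ and $2\gamma_j\delta$ neighbours of stage $j$ for every $j$. We prove by induction that
\begin{equation}\label{short}
\E I_j(v)\le e^{-10\Lambda_j}=\Lambda_{j+1}^{-10}\quad\text{if all vertices of $\cN_{2j}(v)$ are balanced.}
\end{equation}
For $j=0$ this is immediate from Lemma~\ref{lem_std}$(a)$. Let $j\ge1$ and let $u\sim v$ have stage $j$. By the induction hypothesis, the random term in~(\ref{sel_prob}) has variance at most $\kappa_j^2\delta\Lambda_j^{-10}=64\Lambda_j^{-4}$. As $\psi$ is $1$-Lipschitz, $|\psi(\beta_u)-x|\le8\Lambda_j^{-2}$, and hence $|\beta_u-x|\le8\Lambda_j^{-2}$.

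Let $p_0$ and $p_1$ be the selection probabilities of $u$ when $I_{j-1}(v)$ is fixed to be $0$ and $1$. Since $\kappa_j\le8(\log\delta)^3/\sqrt\delta$ is small, Chebyshev's inequality shows that with probability at least $\frac12$ both corresponding arguments of $\psi$ lie in $[0,1]$. Thus $\kappa_j/2\le p_1-p_0\le\kappa_j$. Moreover $x=(1-\rho)p_0+\rho p_1$, where $\rho:=\E I_{j-1}(v)\le\Lambda_j^{-10}$. Consequently
\[p_0\ge x-\Lambda_j^{-10}\kappa_j\qquad\text{and}\qquad p_1\ge x+\kappa_j/4.\]
Write $Y_j(v)-Y_{j-1}(v)=d_j+\xi_j$, where $d_j$ is the conditional mean given the coins in $C_{j-1}(v)$. Also put $d_0:=0$ and $\xi_0:=Y_0(v)$. As $v$ is balanced,
\begin{equation}\label{drift}
d_j\ge-16\Lambda_j^{-9}\sqrt\delta\ge-\frac{\alpha_j}2,\qquad\text{and}\qquad d_j\ge\Lambda_j\sqrt\delta\ \text{ if }I_{j-1}(v)=1.
\end{equation}
The bound $d_i\ge-\alpha_i/2$ holds likewise for all $i<j$. By Lemma~\ref{lem_std}$(a)$, outside an event of probability at most $e^{-16\Lambda_j}+e^{-2\Lambda_j^2}\le e^{-10\Lambda_j}$, we have
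\[\xi_j\ge-\alpha_j/2\qquad\text{and}\qquad\xi_0+\cdots+\xi_{j-1}\ge-\Lambda_j\sqrt\delta.\]
Assume both. If $I_{j-1}(v)=0$, then $Y_j(v)\ge-a_{j-1}-\alpha_j=-a_j$. If $I_{j-1}(v)=1$, then $Y_{j-1}(v)\ge-a_{j-1}-\Lambda_j\sqrt\delta$, and the second bound in~(\ref{drift}) again gives $Y_j(v)\ge-a_j$. This proves~(\ref{short}).

We now average over the stages. We have $\gamma_j\ge(\log\delta)^{-2}$ and $r\le\log\delta$. By Lemma~\ref{lem_std}$(a)$, the probability that $\cN_{2r}(v)$ contains an unbalanced vertex is at most $2r\delta^{2r+1}\exp(-\delta/(2\log^4\delta))\le\delta^{-10}$. Hence $\PP(I_{r-1}(v)=1)\le2\delta^{-10}$, and each vertex belongs to $S$ with probability at most $x+2\delta^{-9}\le\theta+10\sqrt{L_r/\delta}$.~$\qed$

\medskip
\emph{Proof of Theorem~\ref{thm_tree}$(b)$}: Let $x_u$ be the indicator of $u\in S$ and $p:=\E x_u$. Fix a vertex $v$ and put $Z:=\sum_{u\sim v}x_u$. By validity, $Z\ge\theta\delta$ almost surely. Set $t:=\max(K_0,(p-\theta)\sqrt\delta)$. If the assertion fails, then
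\begin{equation}\label{t_small}
t^2\le\tau L_r/2500.
\end{equation}

The adjacency matrix of a tree of maximum degree $\delta$ has norm at most $2\sqrt\delta$, being the sum of the child-to-parent matrix and its transpose. Let $y_u$ be any bounded function of the rooted labelled ball $\cN_R(u)$, the same function for all $u$. Lemma~\ref{lem_transfer}, applied to the adjacency matrix of $H$, then gives by symmetry
\begin{equation}\label{var_tree}
\Var\Big(\sum_{u\sim v}y_u\Big)\le4\delta\Var(y_u).
\end{equation}

For $0\le i\le r+1$, let $x_u^{(i)}$ be the conditional expectation of $x_u$ given the labels in $\cN_{R-2i}(u)$, and put
\[Z^{(i)}:=\sum_{u\sim v}x_u^{(i)},\qquad b_i:=\E\big(x_u-x_u^{(i)}\big)^2.\]
Then $b_0=0$ and $b_{r+1}=p(1-p)$, and~(\ref{var_tree}) gives
\begin{equation}\label{z_close}
\E\big(Z-Z^{(i)}\big)^2\le4\delta b_i.
\end{equation}
The main step is the following estimate, for $0\le i\le r$:
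\begin{equation}\label{peel}
\text{if }\ \max\big(b_i,e^{-\sqrt\delta}\big)\le b<\frac1{100},\ \text{ then }\ b_{i+1}\le b_i+\frac{200t^2}{\log(1/b)}.
\end{equation}

To prove it, put $j:=R-2i$, $y_u:=x_u^{(i)}-x_u^{(i+1)}$ and $s:=\E y_u^2=b_{i+1}-b_i$. Suppose that $s>200t^2/\log(1/b)$, so that in particular $s>200t^2/\sqrt\delta$. Let $\cF_v$ be generated by the labels in $\cN_{j-1}(v)$. The sets $\cN_j(u)\setminus\cN_{j-1}(v)$, $u\sim v$, are disjoint, so the summands of $Z^{(i)}$ are independent given $\cF_v$. Since each $x_u^{(i+1)}$ with $u\sim v$ is $\cF_v$-measurable,
\[Q:=\Var\big(Z^{(i)}\mid\cF_v\big)=\E\Big[\sum_{u\sim v}y_u^2\,\Big|\,\cF_v\Big]-\sum_{u\sim v}g_{u,v}^2,\qquad g_{u,v}:=\E[y_u\mid\cF_v].\]

The first term has mean $\delta s$, and its variance is at most $4\delta s$ by~(\ref{var_tree}) and $|y_u|\le1$. For the second term, fix $u$. The sets $\cN_{j-1}(w)\setminus\cN_{j-2}(u)$, $w\sim u$, are disjoint. Given the labels in $\cN_{j-2}(u)$, the variables $g_{u,w}$ are therefore independent, and they have mean zero. So they are mutually orthogonal projections of $y_u$, and Bessel's inequality gives $\sum_{w\sim u}\E g_{u,w}^2\le s$. By symmetry, the second term in $Q$ has mean at most $s$. The inequalities of Chebyshev and Markov now give
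\[\PP(Q<\delta s/4)\le\frac{16}{\delta s}+\frac4\delta\le\frac1{10}.\]

Next, $Z\ge\theta\delta$ and~(\ref{z_close}) imply
\[\E\big(Z^{(i)}-\theta\delta\big)^+\le t\sqrt\delta+2\sqrt{\delta b_i}\le2t\sqrt\delta.\]
By Markov's inequality, $\E[Z^{(i)}\mid\cF_v]\le\theta\delta+4t\sqrt\delta$ with probability at least $\frac12$. With probability at least $\frac25$, this holds together with $Q\ge\delta s/4$. On that event $50t^2\sqrt\delta\le Q\le\delta$, so Lemma~\ref{lem_kolm} applies conditionally with $\lambda=5t\sqrt\delta$ and yields
\[\PP\big(Z^{(i)}\le\theta\delta-t\sqrt\delta\mid\cF_v\big)\ge e^{-100t^2/s}\ge\sqrt b.\]
Using $Z\ge\theta\delta$ and~(\ref{z_close}) once more, we get
\[\tfrac25\sqrt b\le\PP\big(Z-Z^{(i)}\ge\sqrt\delta\big)\le4b.\]
This contradicts $b<\frac1{100}$ and proves~(\ref{peel}).

Finally we show by induction that $b_i\le L_{i-1}^{-1/3}$ for $1\le i\le r$. Taking $i=0$ and $b=e^{-\sqrt\delta}$ in~(\ref{peel}) gives $b_1\le200t^2/\sqrt\delta\le\delta^{-1/3}$. If the bound holds for some $i\le r$, then~(\ref{peel}) with $b=L_{i-1}^{-1/3}$ gives
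\begin{equation}\label{recur}
b_{i+1}\le e^{-L_i/3}+\frac{600t^2}{L_i}.
\end{equation}
For $i<r$ we have $t^2\le L_r\le\log L_i$, so the right side is at most $L_i^{-1/3}$ and the induction continues. For $i=r$, (\ref{recur}) and~(\ref{t_small}) give $p(1-p)=b_{r+1}\le\tau/2$. This is impossible, because $0\le p-\theta\le t/\sqrt\delta\le\sqrt{\log\delta/\delta}$ and $\delta$ is large.~$\qed$

\subsection*{Undersampling in Several Passes}
In one pass of the rule from part~$(a)$, each point reports whether it is short of neighbours, and its neighbours respond. A pass costs two steps of radius. By Theorem~\ref{thm_tree}, on regular graphs of large degree and girth the best excess is of order $\sqrt{\log\delta/\delta}$ after one pass, $\sqrt{\log\log\delta/\delta}$ after two, and so on. Let $\log^*\delta$ be the least $i$ with $L_i\le1$. Taking the largest $r$ with $L_r\ge L_*$ shows that radius $2\log^*\delta$ suffices for an excess $O(1/\sqrt\delta)$ on such graphs, and part~$(b)$ shows that $2\log^*\delta-O(1)$ is necessary. By Theorem~\ref{thm_gen}$(b)$, the same excess can require radius $\Omega(\log\delta/\log\log\delta)$ once short cycles are allowed.

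\section{Conclusion}\label{sec_conc}
For fixed $\theta$ and each fixed radius $R\ge2$, the excess $\sqrt{\log\delta/\delta}$ obtained by sampling in~\cite{ganesan} is the correct worst-case order for local undersampling, even though smaller sets exist. On regular graphs of large girth we found the optimal order for each radius $R\ge2$, up to the point where the iterated logarithm becomes a constant.

We have not shown that the factor $R^{-1/2}$ in Theorem~\ref{thm_gen}$(b)$ is optimal. It would be interesting to know whether a rule of radius $R$ can achieve an excess $O(\sqrt{(1+R^{-1}\log\delta)/\delta})$ on all regular graphs. Our examples also live in high dimension, and the radius needed for data of fixed dimension is a separate question.

\end{document}
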